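# When Must a Prior Leave the RKHS? Sharp Limits for Causal Uncertainty Quantification

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods write an interventional function as the inner product of a mean embedding with an outcome regression in a reproducing kernel Hilbert space (RKHS). Bayesian methods for such functions either keep the prior inside the RKHS or enlarge the function class. We determine exactly when the enlargement is necessary, over all priors that do not depend on the sample size.

A Gaussian prior on the RKHS can give honest credible intervals if and only if the effect has a Riesz representer. Non-Gaussian priors reach slightly further, up to a sharp threshold. For regularly behaved risks, they can be honest if and only if the minimax risk is $n^{-1}\exp\{o(\log n/(\log\log n)^2)\}$. When the exponent is of larger order, every fully supported prior on the RKHS has coverage with lower limit zero at a generic truth, whatever constant is used to widen its intervals. This includes dose-response curves under Matérn kernels, and under Gaussian kernels outside the treatment support. When the minimax rate is $n^{-\beta}$ with $\beta<1/2$, the best posterior contraction rate available inside the RKHS is exactly $(\log\log n/n)^\beta$.

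## 1 Introduction

An estimated dose-response curve is useful for decisions only if its error can be assessed. For scalar treatment effects, this is usually done through a Riesz representer. The value of a curve at one treatment level typically has no such representer.

Singh et al. (2024) showed that many causal functions are linear functionals of a regression function in an RKHS $\mathcal H$. This suggests placing a prior on $\mathcal H$ and reporting credible intervals. Chau et al. (2021) do so in BayesIMP, using Gaussian process (GP) priors built to have paths in $\mathcal H$. Dance, Orbanz and Gretton (2026) found that this construction underfits and becomes overconfident outside the treatment support. Their method, IMPspec, uses a GP whose paths lie outside $\mathcal H$, and is better calibrated in their experiments.

Their analysis traces the failure to one covariance kernel and one finite-dimensional approximation. It leaves a basic question open: *could a better prior on $\mathcal H$ have worked?* The candidates include every other GP on $\mathcal H$, hierarchical and heavy-tailed priors, and priors designed with knowledge of the propensity score.

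**Our Contributions** We answer this question for all such priors, in random-design regression.

1. A Gaussian prior on $\mathcal H$ can be honest exactly when a Riesz representer exists. For general priors, we define an index $\Lambda\in[0,\infty]$ from the minimax risk. Honesty is possible exactly when $\Lambda=0$, and honesty after widening by a constant exactly when $\Lambda<\infty$ (Theorem 3.2).
2. When $\Lambda=\infty$, which is the usual case for continuous treatments under finite smoothness, every fully supported prior fails at a generic fixed truth (Theorem 4.1).
3. For polynomial rates slower than $n^{-1/2}$, staying inside $\mathcal H$ costs exactly a factor $\log\log n$ in sample size (Theorem 4.2).

The negative results rest on one phenomenon. For any prior on $\mathcal H$, there are changes to the truth that the data reveal clearly but that leave the whole posterior asymptotically unchanged.

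## 2 Background

### 2.1 Interventional Functions as Linear Functionals

Under the back-door or front-door criterion, the causal effects of interest take the form $\int \mathbb E[Y\mid W=w,V=v]\,\mathbb P_{V|Z}(dv\mid z)$. Write $X=(W,V)$ and let $P$ be its law. We observe i.i.d. data $\mathcal D_n=(X_i,Y_i)_{i\le n}$ with
$$Y_i=f(X_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,1)\text{ independent of }X_i .$$
Here $f$ lies in the separable RKHS $\mathcal H=\mathcal H_W\otimes\mathcal H_V$, whose measurable kernel $k$ is bounded by one. Let $\psi_W,\psi_V$ be the feature maps. For fixed $(w,z)$, the effect is
$$\gamma(f)=\langle f,t\rangle,\qquad t=\psi_W(w)\otimes\mu(z),\qquad \mu(z)=\mathbb E[\psi_V(V)\mid Z=z].$$
Our results hold for any nonzero $t\in\mathcal H$. We treat $P$ and $t$ as known and allow the prior to depend on both. Remark 4.4 covers estimated embeddings.

Unmarked norms and inner products are those of $\mathcal H$, and $B_R=\{f:\|f\|\le R\}$. The subscripts $2$, $\infty$ and $n$ refer to $L^2(P)$, $L^\infty(P)$ and the empirical $L^2$ space. Put $k_X=k(X,\cdot)$ and $T=\mathbb E[k_X\otimes k_X]$, so that $\langle f,Th\rangle=\langle f,h\rangle_2$. Let $\hat T$ be the empirical version of $T$.

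**Assumption 2.1.** $T$ is injective, and for some $\kappa\in(0,1)$ and $C<\infty$,
$$\|h\|_\infty\le C\|h\|^\kappa\|h\|_2^{1-\kappa}\qquad\text{for all }h\in\mathcal H.$$

We assume this throughout. Injectivity says that $f$ is identified. The inequality is standard in kernel regression (Mendelson and Neeman, 2010). It holds when the feature map is Hölder and small balls centred in the support of $P$ have mass at least a fixed power of their radius. It does not require $w$ to lie in the treatment support.

### 2.2 Minimax Rates and Riesz Representers

For $s>0$, define
$$r(s)^2=\langle t,(I+sT)^{-1}t\rangle,\qquad U(s)=s\,r(s)^2=\sup_{h\ne0}\frac{\gamma(h)^2}{\|h\|_2^2+\|h\|^2/s}.\tag{1}$$
Then $r$ decreases to zero and $U$ increases. The sequence $r(n)$ is the minimax rate for $\gamma(f)$ over $B_R$ (compare Donoho, 1994; Mou et al., 2023).

The functional $\gamma$ has a *Riesz representer* if $|\gamma(h)|\le C\|h\|_2$ on $\mathcal H$. By (1), this means that $U$ is bounded.

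### 2.3 Priors and Coverage

A *model prior* is a Borel probability measure $\Pi$ on $\mathcal H$ that does not depend on $n$. Let $\mathrm{CI}_\alpha$ be the closed interval between the $(1-\alpha)/2$ and $(1+\alpha)/2$ posterior quantiles of $\gamma(f)$. For $c\ge1$, let $c\,\mathrm{CI}_\alpha$ be its dilation by $c$ about its midpoint.

**Definition 2.2.** A prior is *honest up to a constant* if, for all $R>0$ and $\alpha\in(0,1)$, there is $c$ with
$$\liminf_{n\to\infty}\inf_{f\in B_R}\mathbb P_f\big(\gamma(f)\in c\,\mathrm{CI}_\alpha\big)\ge\alpha .$$
It is *honest* if $c=1$ always works. It is *calibrated* if, for all $R$ and $\alpha$, the coverage of $\mathrm{CI}_\alpha$ tends to $\alpha$ uniformly on $B_R$.

The outcome prior of IMPspec is the isonormal process on $\mathcal H$, which gives the regression function the law $\mathcal{GP}(0,k)$. It is not a model prior when $\mathcal H$ is infinite-dimensional. The following benchmark is a consequence of the standard GP–RKHS correspondence (Kanagawa et al., 2018).

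**Proposition 2.3.** The isonormal prior is honest up to a constant, and its posterior for $\gamma$ contracts at rate $r(n)$ uniformly on balls. At every fixed $f\in\mathcal H$, the coverage of $\mathrm{CI}_\alpha$ has lower limit at least $\alpha$.

## 3 From Riesz Representers to Honest Priors

The function $U(n)$ measures how far the minimax risk exceeds the parametric risk $1/n$. What matters is its growth on a logarithmic scale. Put $L(x)=\log U(e^x)$, so that $0<L'\le1$.

**Definition 3.1.** For $\ell\ge1$, let
$$\Delta(\ell)=\inf\big\{\delta>0:\ \mathrm{Leb}\{x\ge0:L(x+\ell)-L(x)>\delta\}\le e^\ell\big\}.$$
The *growth index* of $\gamma$ is $\Lambda=\limsup_{\ell\to\infty}\ell\,\Delta(\ell)$.

The index can usually be read off from the following bounds, proved in Appendix A.3:
$$\limsup_{x\to\infty}\frac{L(x)\log^2x}{x}\ \le\ \Lambda\ \le\ \limsup_{x\to\infty}L'(x)\log^2x .\tag{2}$$
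In particular, if $L'(x)\log^2x$ has a finite limit, then
$$r(n)^2=\frac1n\exp\Big\{(\Lambda+o(1))\frac{\log n}{(\log\log n)^2}\Big\}.$$
Our main result needs no such regularity.

**Theorem 3.2.**

(a) Some Gaussian model prior is honest up to a constant if and only if $\gamma$ has a Riesz representer. In that case, some Gaussian model prior is calibrated.

(b) Some model prior is honest if and only if $\Lambda=0$. In that case, some model prior is calibrated.

(c) Some model prior is honest up to a constant if and only if $\Lambda<\infty$.

The priors in the positive statements can be chosen to have full support and intervals of length $O_P(r(n))$, uniformly on balls.

For the positive statements, we split the spectrum of $T$ into blocks. Within each block, only one direction affects $\gamma$. In (b) and (c), that direction receives a mixture of a narrow and a wide Gaussian. Almost surely only finitely many blocks use the wide component, which keeps the prior in $\mathcal H$.

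The resulting posterior thresholds a block of length $\ell$ at about $\sqrt\ell$ standard errors. The block carries a fraction of about $\Delta(\ell)$ of the variance. The squared bias relative to the variance is therefore about $\ell\Delta(\ell)$. The negative statements show that no model prior avoids this bias.

## 4 Posterior Inference Above the Threshold

When $\Lambda=\infty$, the failure also occurs at fixed truths. Recall that a set is *comeagre* if it contains a countable intersection of dense open sets.

**Theorem 4.1.** Let $\Lambda=\infty$ and let $\Pi$ be any model prior. There are a bounded sequence of truths and sample sizes tending to infinity along which the coverage of $c\,\mathrm{CI}_\alpha$ tends to zero, for all $c$ and $\alpha$.

If $\Pi$ has full support, then for every $f$ in a comeagre subset of $\mathcal H$,
$$\liminf_{n\to\infty}\mathbb P_f\big(\gamma(f)\in c\,\mathrm{CI}_\alpha\big)=0\qquad\text{for all }c\ge1,\ \alpha\in(0,1).$$

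Countable intersections of comeagre sets are comeagre. A generic truth therefore defeats the prior at every member of any countable set of treatment levels with $\Lambda=\infty$. By Proposition 2.3, the isonormal prior is asymptotically valid at all of these truths.

**Theorem 4.2.** Suppose $r(n)\asymp n^{-\beta}$ with $0<\beta<1/2$, and put $\epsilon_n=(\log\log n/n)^\beta$.

(a) For every model prior there are $c>0$, $n_i\to\infty$ and a bounded sequence $f_i\in\mathcal H$ such that
$$\mathbb E_{f_i}\Pi\big(|\gamma(f)-\gamma(f_i)|\le c\,\epsilon_{n_i}\mid\mathcal D_{n_i}\big)\to0 .$$

(b) Some model prior satisfies, for all $R$ and all $M_n\to\infty$,
$$\sup_{f^0\in B_R}\mathbb E_{f^0}\Pi\big(|\gamma(f)-\gamma(f^0)|>M_n\epsilon_n\mid\mathcal D_n\big)\to0 .$$

**Remark 4.3 (Positive mass is enough).** Suppose $k$ is continuous and $P$ has full support on a compact metric space. Necessity in Theorem 3.2(b,c), the first claim of Theorem 4.1, and Theorem 4.2(a) then hold for every prior on the continuous functions with $\Pi(\mathcal H)>0$. So if $\Lambda>0$, a prior that is honest over $\mathcal H$ must give $\mathcal H$ probability zero.

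**Remark 4.4 (Estimated embeddings).** Theorems 4.1 and 4.2(a) remain true when the posterior for the effect is the law of $\langle f,t'\rangle$, where $t'$ is drawn using only the covariates and $\|t'-t\|=O_P(n^{-1/2})$. For dose-response curves, this includes the empirical embedding and the Bayesian bootstrap.

## 5 Related Work

**Priors Supported on the Model** The closest results are those of Zhao (2000) and Li and Zhao (2002). Zhao showed that Gaussian priors charging a Sobolev space miss the $L^2$ minimax rate, while suitable mixtures attain it. Li and Zhao showed that fixed Gaussian priors on that space also miss the minimax rate at a point. Theorem 4.2 shows that, for posterior contraction of such functionals, neither mixtures nor any other model prior can repair the loss, and it gives the exact loss. GP priors with paths in an RKHS are studied by Lukić and Beder (2001) and used by Flaxman et al. (2016) and Chau et al. (2021).

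**Frequentist Coverage of Credible Sets** Cox (1993) and Freedman (1999) exhibited coverage failures for particular Gaussian priors. Knapik et al. (2011) determined coverage for linear functionals under diagonal Gaussian priors with polynomial spectra, including exact coverage for sufficiently smooth functionals. Ray and van der Vaart (2020) build the Riesz representer of a scalar causal effect into the prior. Theorem 3.2(a) shows that its existence is necessary for every Gaussian model prior, diagonal or not.

For polynomial rates, dishonesty can be anticipated by comparing superefficiency (Brown et al., 1997) with the length bounds of Low (1997). That comparison concerns only interval length. Our threshold comes from the location of the posterior.

**Tools** Ritov et al. (2014) use the fact that a prior concentrated below the noise level makes the posterior mean ignore the signal. Proposition A.3 extends this idea to the whole posterior and to signals of diverging strength. It combines Doob's consistency argument with the second-moment method (Ingster and Suslina, 2003), applied across sample sizes. Our constructions borrow from spike-and-slab and block priors (Hoffmann et al., 2015; Gao and Zhou, 2016).

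## 6 Examples

We consider $\mathbb E[Y\mid\mathrm{do}(W=w)]$ under back-door adjustment for $V\in[0,1]^d$. The kernel $k_V$ is Matérn or Gaussian. The law $P$ has a density bounded above and below on the product of $[0,1]^d$ and the treatment support. Appendix A.3 verifies each row.

| Treatment and kernel | Growth of $U(n)$ | Model priors |
|---|---|---|
| Binary treatment | bounded | A Gaussian prior is calibrated |
| Uniformly randomized on a circle, periodic Gaussian kernel | $\asymp\sqrt{\log n}$ | All Gaussian priors fail, but a mixture is calibrated |
| Supported on $[0,1]$, Matérn kernel of Sobolev order $q>1/2$ | $\asymp n^{1/(2q)}$ | All fail |
| Supported on $[-1,1]$, Gaussian kernel, $w>1$ | $\ge\exp(c\log n/\log\log n)$ | All fail |

The last two rows parallel the in-support and out-of-support failures reported by Dance et al. (2026). In these settings, no choice of model prior and no exact computation removes the failure. The third row includes randomized experiments, so weak overlap is not the cause.

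## 7 Discussion

**Conclusion** For Gaussian priors, the lack of a Riesz representer and the need to leave the RKHS are the same condition. General priors postpone that need only to the threshold given by $\Lambda$. Beyond it, the enlargement used by IMPspec is necessary for honest inference with a fixed prior.

**Limitations and Future Work** Our results cover hierarchical priors, but not priors that change with $n$ or are tuned by empirical Bayes. They concern asymptotic coverage at individual treatment levels, with Gaussian noise of known variance. The priors in the positive results depend on $P$ and $t$, so they establish sharpness and are not yet practical methods.

## Impact Statement

This work is theoretical. It identifies modelling choices that make causal credible intervals overconfident even when the model is correct.

## References

- Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.*
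- Chau, S. L., Ton, J.-F., González, J., Teh, Y. W. and Sejdinovic, D. (2021). BayesIMP: Uncertainty quantification for causal data fusion. *NeurIPS*.
- Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.*
- Dance, H., Orbanz, P. and Gretton, A. (2026). Interventional processes for causal uncertainty quantification. *ICML*. arXiv:2410.14483.
- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*
- Flaxman, S., Sejdinovic, D., Cunningham, J. P. and Filippi, S. (2016). Bayesian learning of kernel embeddings. *UAI*.
- Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.*
- Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.*
- Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.*
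- Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kanagawa, M., Hennig, P., Sejdinovic, D. and Sriperumbudur, B. K. (2018). Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582.
- Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.*
- Li, X. and Zhao, L. H. (2002). Bayesian nonparametric point estimation under a conjugate prior. *Statist. Probab. Lett.*
- Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.*
- Lukić, M. N. and Beder, J. H. (2001). Stochastic processes with sample paths in reproducing kernel Hilbert spaces. *Trans. Amer. Math. Soc.*
- Mendelson, S. and Neeman, J. (2010). Regularization in kernel learning. *Ann. Statist.*
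- Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap. arXiv:2301.06240.
- Ray, K. and van der Vaart, A. W. (2020). Semiparametric Bayesian causal inference. *Ann. Statist.*
- Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statist. Sci.*
- Singh, R., Xu, L. and Gretton, A. (2024). Kernel methods for causal functions. *Biometrika*.
- Zhao, L. H. (2000). Bayesian aspects of some nonparametric problems. *Ann. Statist.*

## A Mathematical Results and Proofs

Constants $c,C>0$ may change from line to line. They may depend on the model, the prior and the radius $R$, but not on $n$ or $\ell$.

### A.1 Auxiliary Results

**Lemma A.1 (Design fluctuations).** For $p\in\mathcal H$ and $\delta>0$, let
$$\Gamma(p,\delta)=\sup\big\{n|\langle p,q\rangle_n-\langle p,q\rangle_2|:\ \|q\|\le1,\ \|q\|_2\le\delta\big\}.$$
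Then $\mathbb E\,\Gamma(p,\delta)^2\le Cn\|p\|_2^2\,\delta^{2(1-\kappa)}$.

*Proof.* Let $\zeta=\sum_i(p(X_i)k_{X_i}-Tp)$. By Cauchy–Schwarz, $\Gamma^2\le2\delta^2\|(T+\delta^2)^{-1/2}\zeta\|^2$. By Assumption 2.1 and separability, almost surely
$$\|(T+\delta^2)^{-1/2}k_X\|^2=\sup_{h\ne0}\frac{h(X)^2}{\|h\|_2^2+\delta^2\|h\|^2}\le C\delta^{-2\kappa}.$$
The summands of $\zeta$ are independent and centred, which gives the claim. ∎

#### A.1.1 Perturbations That the Posterior Ignores

An *$\ell$-ladder with gain $G$* is a sequence $s_1<\dots<s_M$, with $M=\lceil e^{7\ell}\rceil$ and $\log s_1\ge e^\ell$, such that
$$s_{j+1}\ge e^\ell s_j,\qquad r(s_{j+1})\le\tfrac12r(s_j),\qquad \Delta_j:=U(s_j)-U(e^{-\ell}s_j)\ge\frac G\ell\,U(s_j).$$

**Lemma A.2.** If $\Lambda>\varepsilon>0$, there are $\ell$-ladders with gain $\varepsilon/128$ for arbitrarily large $\ell$.

*Proof.* Suppose first that $L(x)-L(x-1)>c>0$ for arbitrarily large $x$. Take the $\log s_j$ among these $x$, sufficiently far apart. Since $r\to0$, this gives a ladder with gain $\ell(1-e^{-c})$, which suffices for large $\ell$.

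Otherwise $L(x)-L(x-1)\to0$, so $r(e^3s)\le r(s)/2$ for large $s$. For arbitrarily large $\ell$, the set
$$\{x\ge0:L(x+8\ell)-L(x)>\varepsilon/(8\ell)\}$$
has measure greater than $e^{8\ell}$. Its intersection with $[e^\ell,\infty)$ contains at least $(e^{8\ell}-e^\ell)/(18\ell)\ge M$ points that are $9\ell$ apart.

For each such $x$, split $[x,x+8\ell]$ into eight intervals of length $\ell$. On one of them, $L$ increases by more than $\varepsilon/(64\ell)$. Take the right endpoints of these intervals as the $\log s_j$. The gain follows from $1-e^{-\varepsilon/(64\ell)}\ge\varepsilon/(128\ell)$ for large $\ell$. ∎

Given a ladder and $K\in\{\ell,\ell^2\}$, put $s_j'=e^{-\ell}s_j$ and $a(s)=(T+1/s)^{-1}t$. Define
$$n_j=\lceil Ks_j\rceil,\qquad \sigma_j^2=\frac{U(s_j)}{n_j},\qquad h_j=\Big(\frac{\ell}{n_j\Delta_j}\Big)^{1/2}\big(a(s_j)-a(s_j')\big).$$

**Proposition A.3.** Let $\Pi$ be a model prior. Let $B\subset\mathcal H$ be a ball, with any centre, such that $\Pi(B)>0$, and put $\Pi_B=\Pi(\cdot\mid B)$. Consider ladders with $\ell\to\infty$ and gains $G$ bounded away from zero.

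Draw $f\sim\Pi_B$ and, independently, $J$ uniformly from $\{1,\dots,M\}$. Let $\mathcal D$ be a sample of size $n_J$ with truth $f$. Let $\mathcal D^+$ be the same sample with $h_J(X_i)$ added to each $Y_i$. Then:

(i) $\|h_j\|^2\le\ell/K$ and $\gamma(h_j)=(\ell\Delta_j/n_j)^{1/2}\ge\sqrt G\,\sigma_j$.

(ii) $\mathrm{TV}\big(\Pi(\cdot\mid\mathcal D^+),\Pi_B(\cdot\mid\mathcal D)\big)\to0$ in probability.

(iii) There are statistics $\tilde\gamma=\tilde\gamma(\mathcal D,J)$ and a constant $c>0$, depending only on $B$, such that for every $\rho>0$,
$$\limsup_{\ell\to\infty}\mathbb P\big(|\tilde\gamma-\gamma(f)|>\rho\sigma_J\big)\le2e^{-c\rho^2}.$$

The truth behind $\mathcal D^+$ is $f+h_J$. Part (ii) says that its posterior is nevertheless close to the conditional law of $f$.

*Proof.* Fix $R\ge1$ with $B\subset B_R$.

**Step 1: Geometry.** We have $a(s_j)-a(s_j')=\varphi_j(T)t$, where
$$\varphi_j(\lambda)=\frac{1/s_j'-1/s_j}{(\lambda+1/s_j')(\lambda+1/s_j)},\qquad\langle t,\varphi_j(T)t\rangle=\Delta_j .$$
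Since $(\lambda+1/s_j)\varphi_j(\lambda)\le1$,
$$\|h_j\|_2^2+\|h_j\|^2/s_j\le\ell/n_j .\tag{3}$$
This proves (i), and also gives $|h_j|\le1$ everywhere.

Put $v_j=(s_j'/\Delta_j)^{1/2}T\varphi_j(T)t$. Since $\lambda^2\varphi_i(\lambda)\le1/s_i'$, for $j\le i$ we have
$$0\le\langle v_j,v_i\rangle\le\Big(\frac{s_j\Delta_j}{s_i\Delta_i}\Big)^{1/2}.$$
Moreover, $\Delta_j\le U(s_i)\le\ell\Delta_i/G$. The Gram matrix of the $v_j$ thus has diagonal entries at most $1$ and other entries at most $(\ell/G)^{1/2}e^{-\ell|i-j|/2}$. Its norm is at most $2$ for large $\ell$.

Now $n_j\langle q,h_j\rangle_2=(\ell n_j/s_j')^{1/2}\langle q,v_j\rangle$, and $n_j/s_j'\le2\ell^2e^\ell$. Hence
$$\sum_j\big(n_j\langle q,h_j\rangle_2\big)^2\le4\ell^3e^\ell\|q\|^2\qquad(q\in\mathcal H).\tag{4}$$

**Step 2: The posterior stays in $B$.** Realize all the unperturbed samples as initial segments of one infinite sample with truth $f$. The likelihood ratio of $f+h_j$ to $f$ at sample size $n_j$ is
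$$\mathcal L_j=\exp\sum_{i\le n_j}\big(h_j(X_i)\xi_i-\tfrac12h_j(X_i)^2\big).$$
Use (3) and the inequality $e^y\le1+2|y|$ for $|y|\le1$. For $j\le i$,
$$\mathbb E[\mathcal L_j\mathcal L_i]=\big(\mathbb Ee^{h_j(X)h_i(X)}\big)^{n_j}\le\exp\big(2\ell\sqrt{n_j/n_i}\big).$$
So $\mathbb E\mathcal L_j^2\le e^{2\ell}$, and $\bar{\mathcal L}=M^{-1}\sum_j\mathcal L_j$ satisfies $\mathbb E\bar{\mathcal L}^2\le1+o(1)$.

The infinite sample determines $f$, because $n^{-1}\sum_iY_ik_{X_i}\to Tf$ and $T$ is injective. By martingale convergence, $\Pi(B^c\mid\mathcal D_n)\to0$ almost surely when $f\sim\Pi_B$. In particular, $\Pi(B^c\mid\mathcal D_n)$ is small uniformly over $n\ge n_1$, and
$$\mathbb E\,\Pi(B^c\mid\mathcal D^+)=\frac1M\sum_j\mathbb E\big[\mathcal L_j\,\Pi(B^c\mid\mathcal D_{n_j})\big]\le\mathbb E\Big[\bar{\mathcal L}\sup_{n\ge n_1}\Pi(B^c\mid\mathcal D_n)\Big]\to0$$
by Cauchy–Schwarz. We may therefore replace $\Pi(\cdot\mid\mathcal D^+)$ by $\Pi_B(\cdot\mid\mathcal D^+)$ in (ii).

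**Step 3: Inside $B$, the posterior ignores $h_J$.** Write $n=n_J$ and $h=h_J$. The density of $\Pi_B(\cdot\mid\mathcal D^+)$ with respect to $\Pi_B(\cdot\mid\mathcal D)$ at $f'$ is proportional to $\exp(n\langle f'-f,h\rangle_n)$. It varies by a factor of at most $e^{4/\ell}$ on
$$F=\{f':n|\langle f'-f,h\rangle_n|\le2/\ell\}.$$
It suffices to show that both posteriors give $F$ mass tending to one.

Draw $f'\sim\Pi_B(\cdot\mid\mathcal D)$. Given $J$, both $f$ and $f'$ have law $\Pi_B$. By (4) and Markov's inequality,
$$\mathbb P\big(n|\langle f'-f,h\rangle_2|>1/\ell\big)\le C\ell^5e^\ell/M\le C\ell^5e^{-6\ell}.$$

To pass to the empirical inner product, condition on $J$. The estimator $(T+n^{-1/2})^{-1}n^{-1}\sum_iY_ik_{X_i}$ has squared $L^2(P)$ bias at most $R^2n^{-1/2}$ and variance at most $(1+R^2)n^{-1/2}$. Since $(f,\mathcal D)$ and $(f',\mathcal D)$ have the same law, $\mathbb E\|f'-f\|_2^2\le Cn^{-1/2}$. Apply Lemma A.1 with $\delta=n^{-1/8}$ to $q=(f'-f)/(2R)$. This gives
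$$\mathbb P\big(n|\langle f'-f,h\rangle_n-\langle f'-f,h\rangle_2|>1/\ell\ \big|\ J\big)\le Cn^{-1/4}+C\ell^3n^{-(1-\kappa)/4}.$$

As $\log n\ge e^\ell$, we obtain $\mathbb E\,\Pi_B(F^c\mid\mathcal D)\le e^{-5\ell}$ for large $\ell$. The set $F$ depends only on $f$, $J$ and the design. A change of measure and Cauchy–Schwarz then give
$$\mathbb E\,\Pi_B(F^c\mid\mathcal D^+)=\mathbb E\big[\mathcal L_J\,\Pi_B(F^c\mid\mathcal D)\big]\le e^{\ell}e^{-5\ell/2}\to0 .$$
This proves (ii).

**Step 4: The scale of the posterior.** On $\{J=j\}$, let $\tilde\gamma=n_j^{-1}\sum_ia(s_j)(X_i)Y_i$. Its bias given $f$ is $-r(s_j)\langle f,b_j\rangle$, where $b_j=(I+s_jT)^{-1}t/r(s_j)$.

For $j\le i$, we have $0\le\langle b_j,b_i\rangle\le r(s_i)/r(s_j)\le2^{j-i}$. Hence $\sum_j\langle f,b_j\rangle^2\le3R^2$. Since $r(s_j)^2\le2K\sigma_j^2$, the bias divided by $\sigma_J$ has mean square at most $6KR^2/M\to0$.

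Next, $\|a(s)\|_2^2+\|a(s)\|^2/s=U(s)$. So $\tilde\gamma/\sigma_j=\sum_ip(X_i)Y_i$, where $\|p\|_2^2\le1/n_j$ and $|p|\le K^{-1/2}$. Use $e^y\le1+y+y^2e^{|y|}$ and $|f|\le R$. Given $f$ and $J$, the centred sum has moment generating function at most $e^{C\theta^2}$ for $|\theta|\le\sqrt K$, where $C$ depends only on $R$. Chernoff's bound gives (iii). ∎

#### A.1.2 Block Priors

Let $0=x_0<x_1<\cdots$ satisfy $1\le x_{m+1}-x_m\le C\log(x_m+2)$. Let $P_m$ project onto the eigenspaces of $T$ with $-\log\lambda\in[x_m,x_{m+1})$. These blocks are finite-dimensional, and they are orthogonal in both $\mathcal H$ and $L^2(P)$.

Write $T^{-1}P_mt=\tau_mu_m$ with $\tau_m\ge0$ and $\|u_m\|_2=1$, omitting $u_m$ when $\tau_m=0$. Complete it to an $L^2(P)$-orthonormal basis of the block by vectors $e_i$, and put $x(i)=x_m$ for these. Every $f\in\mathcal H$ decomposes as
$$f=\sum_m\theta_mu_m+g,\qquad g=\sum_ig_ie_i,\qquad\gamma(f)=\sum_m\tau_m\theta_m,$$
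and
$$\sum_me^{x_m}\|P_mf\|_2^2\le\|f\|^2\le\sum_me^{x_{m+1}}\|P_mf\|_2^2 .\tag{5}$$

A *block prior* has independent coordinates
$$g_i\sim\mathcal N(0,e^{-8x(i)}),\qquad\theta_m\sim(1-p_m)\mathcal N(0,c_m^0)+p_m\mathcal N(0,c_m^1),$$
where
$$(x_m+2)^{-C}e^{-x_m}\le c_m^0\le c_m^1\le e^{-x_m},\qquad\sum_mp_m<\infty,\qquad\sum_mc_m^0e^{x_{m+1}}<\infty .$$
Block $m$ has dimension at most $e^{x_{m+1}}$, since $\operatorname{tr}T\le1$. By (5) and Borel–Cantelli, a block prior is a model prior. It has full support because its blocks are independent and have positive densities.

Fix a truth $f^0\in B_R$. Put $d_m=\theta_m-\theta_m^0$ and $\eta_m=n^{-1/2}\sum_iu_m(X_i)\xi_i$. The $\eta_m$ are centred and orthonormal. For deterministic unit vectors $(a_m)$, possibly depending on $n$ and supported on $\{m:x_{m+1}\le\log n\}$,
$$\sum_ma_m\eta_m\Rightarrow\mathcal N(0,1).\tag{6}$$
Indeed, given the design, this sum is Gaussian with variance $\|\sum a_mu_m\|_n^2$. That quantity has mean one and, by Assumption 2.1, variance at most $Cn^{\kappa-1}$.

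Let $\Pi^*$ be the product over $m$ of the posteriors of $\theta_m$ given the single observation $\theta_m^0+\eta_m/\sqrt n$, under a $\mathcal N(\theta_m,1/n)$ likelihood. Given the mixture labels $b_m\in\{0,1\}$, put $D_m=nc_m^{b_m}/(1+nc_m^{b_m})$. Then under $\Pi^*$,
$$\sqrt n\,d_m=D_m\eta_m-(1-D_m)\sqrt n\,\theta_m^0+\sqrt{D_m}\,N_m,\tag{7}$$
where the $N_m$ are independent standard normal variables.

**Lemma A.4 (Reduction to independent coordinates).** For a block prior, the total variation distance between the posterior of $(\theta_m)$ and $\Pi^*$ tends to zero in probability, uniformly over $f^0\in B_R$.

*Proof.* Fix $\kappa'\in(\kappa,1)$ and let $\|q\|_*^2=\sum_me^{\kappa'x_m}\|P_mq\|_2^2$. By Assumption 2.1, the squares of the basis functions of block $m$ sum to at most $Ce^{\kappa x_{m+1}}$ almost surely. Hence
$$\sum_me^{-\kappa'x_m}u_m(X)^2+\sum_ie^{-\kappa'x(i)}e_i(X)^2\le C\quad\text{almost surely.}\tag{8}$$
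In particular, expansions with finite $*$-norm converge at the design points.

Write $f-f^0=d_u+d_g$, with $d_u=\sum d_mu_m$ and $d_g=g-g^0$. Up to a constant, the log-likelihood is
$$\sum_m\big(\sqrt n\,\eta_md_m-\tfrac n2d_m^2\big)+\Big(\sum_i\xi_id_g(X_i)-\tfrac n2\|d_g\|_n^2\Big)+\Omega,$$
where
$$\Omega=-n\sum_md_m\big(\langle u_m,q\rangle_n-\langle u_m,q\rangle_2\big),\qquad q=\tfrac12d_u+d_g .$$
So the posterior is proportional to $e^\Omega\,\mathbb Q$, where $\mathbb Q=\Pi^*\otimes\mathbb Q_g$ and $\mathbb Q_g$ is Gaussian. We bound $\Omega$ under $\mathbb Q$, conditionally on the labels $b$ and uniformly in them.

*The term $d_g$.* Work in the coordinates $(e_i)$. Let $D$ be diagonal with entries
$$\frac{ne^{-8x(i)}}{1+ne^{-8x(i)}}\le n^{1/4}e^{-2x(i)}.$$
Put $E=(\langle e_i,e_{i'}\rangle_n)-I$, $F=D^{1/2}ED^{1/2}$ and $\varrho=(I-D)g^0$. Define $\eta'$ like $\eta$, with $e_i$ in place of $u_m$. By conjugacy, under $\mathbb Q_g$,
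$$d_g=-\varrho+n^{-1/2}D^{1/2}\Big[(I+F)^{-1}D^{1/2}(\eta'+\sqrt n\,E\varrho)+(I+F)^{-1/2}N'\Big],$$
where $N'$ is standard Gaussian noise. From (8) and its expectation,
$$\mathbb E\|F\|_{\rm HS}^2\le Cn^{-1/2},\qquad\mathbb E\|D^{1/2}(\eta'+\sqrt n\,E\varrho)\|_{\ell^2}^2\le Cn^{1/4},\qquad\sum_iD_{ii}e^{\kappa'x(i)}\le Cn^{1/4}.$$
By (5), $\|\varrho\|_*^2\le R^2n^{-(1-\kappa')/8}$. Together these give $\mathbb E_{\mathbb Q}\|d_g\|_*^2=O_P(n^{-(1-\kappa')/8})$.

*The term $d_u$.* By (5) and (7), for every $b$,
$$\big(n\,\mathbb E_{\mathbb Q}[d_m^2\mid b]\big)^{1/2}\le\chi_m:=C(1+|\eta_m|)(x_m+2)^C\min\{1,\sqrt n\,e^{-x_m/2}\}.$$
Hence $\sup_b\mathbb E_{\mathbb Q}[\|d_u\|_*^2\mid b]=O_P(n^{\kappa'-1}\log^Cn)$.

*Conclusion.* Let $\zeta_m=\sup_{\|q\|_*\le1}\sqrt n\,|\langle u_m,q\rangle_n-\langle u_m,q\rangle_2|$. By (8), $\mathbb E\zeta_m^2\le C$, so $\sum_m\chi_m\zeta_m=O_P(\log^Cn)$. By Cauchy–Schwarz,
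$$\sup_b\mathbb E_{\mathbb Q}[|\Omega|\mid b]\le\Big(\sum_m\chi_m\zeta_m\Big)\sup_b\mathbb E_{\mathbb Q}[\|q\|_*^2\mid b]^{1/2}=o_P(1).$$

Given $b$, the variable $\Omega$ lies in the sum of the Gaussian chaoses of degree at most two. For such variables, the $L^j$ norm is at most a universal constant times $j$ times the $L^1$ norm, for all $j\ge1$ (Janson, 1997, Chapters 5–6). Expanding the exponential gives $\mathbb E_{\mathbb Q}|e^\Omega-1|=o_P(1)$, which proves the claim. All bounds are uniform over $B_R$. ∎

**Lemma A.5 (One coordinate).** Suppose $c_m^1=e^{-x_m}$ and $p_m>0$, and put $\rho_m=p_m^{-1}(c_m^1/c_m^0)^{1/2}$. Then
$$\mathbb E_{\Pi^*}d_m^2\le C\min\Big\{\frac{1+\eta_m^2+\log\rho_m}{n},\ (1+\eta_m^2)e^{-x_m}\Big\}.$$

*Proof.* The second bound follows from (5) and (7). For the first, drop the index $m$, and put $y=\sqrt n\,\theta^0+\eta$ and $v_b=nc^b$. Given the label $b$, the mean square of $\sqrt n\,\theta-y$ is at most $1+y^2/(1+v_b)$. By (5), $y^2/(1+v_1)\le2R^2+2\eta^2$.

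Let $\omega=y^2/(1+v_0)-y^2/(1+v_1)\ge0$. The posterior odds of $b=0$ are at most $\rho e^{-\omega/2}$. Hence
$$\omega\,\Pi^*(b=0)\le\omega\min\{1,\rho e^{-\omega/2}\}\le2\log\rho+1 .$$
Averaging over $b$ gives the result. ∎

### A.2 Proofs of Main Results

#### A.2.1 Proof of Theorem 3.2(a)

**Necessity.** Suppose a Gaussian model prior is honest up to a constant. Its covariance $\Sigma$ has finite trace. Put
$$t'=\Sigma^{1/2}t,\qquad A=\Sigma^{1/2}T\Sigma^{1/2},\qquad Q=(I+nA)^{-1},\qquad v_n=\langle t',Qt'\rangle .$$
Define $\hat Q$ and $\hat v_n$ in the same way from $\hat T$. The posterior of $\gamma$ is $\mathcal N(\hat\gamma,\hat v_n)$. With design and noise fixed, changing the truth from $0$ to $\Sigma^{1/2}e$ changes $\gamma(f)-\hat\gamma$ by $\langle t',\hat Qe\rangle$.

We first compare $Q$ with $\hat Q$. Let $p=\Sigma^{1/2}Qt'$ and $q=\Sigma^{1/2}\hat Qe$. The resolvent identity gives
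$$\langle t',(Q-\hat Q)e\rangle=n\big(\langle p,q\rangle_n-\langle p,q\rangle_2\big).$$
Here $n\|p\|_2^2\le v_n$ and $\|q\|^2+n\|q\|_n^2\le C\langle e,\hat Qe\rangle$. Since $\|\hat T-T\|=O_P(n^{-1/2})$, also $\|q\|_2^2\le O_P(n^{-1/2})\langle e,\hat Qe\rangle$. Lemma A.1 with $\delta=n^{-1/8}$ gives, simultaneously for all $e$,
$$|\langle t',(Q-\hat Q)e\rangle|\le O_P\big(n^{-(1-\kappa)/8}\big)\big(v_n\langle e,\hat Qe\rangle\big)^{1/2}.\tag{9}$$
Taking $e=t'$ shows that $\hat v_n=(1+o_P(1))v_n$. The honesty assumption therefore gives, for large $n$,
$$\inf_{f\in B_1}\mathbb P_f\big(|\hat\gamma-\gamma(f)|\le C\sqrt{v_n}\big)\ge0.9 .\tag{10}$$

Let $t_j'$ be the projection of $t'$ onto the spectral subspace of $A$ for $(2^{-j-1},2^{-j}]$. When $t_j'\ne0$, put $e_j=t_j'/\|t_j'\|$ and $\omega_j=\|\Sigma^{1/2}e_j\|>0$. The $e_j$ are orthonormal, so $\sum_j\omega_j^2\le\operatorname{tr}\Sigma$.

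Apply (10) at $n=2^j$ to the truths $0$ and $\Sigma^{1/2}e_j/\omega_j$. With probability at least $0.8$, $|\langle t',\hat Qe_j\rangle|\le2C\omega_j\sqrt{v_n}$. On the other hand, $\langle t',Qe_j\rangle\ge\|t_j'\|/2$. By (9), for large $j$,
$$\pi_j:=\|t_j'\|^2/v_{2^j}\le C\big(\omega_j^2+2^{-j(1-\kappa)/4}\big).$$
Set $\pi_j=0$ when $t_j'=0$. Then $\sum_j\pi_j<\infty$, and we may choose $j_0$ with $\sum_{j\ge j_0}\pi_j\le1/4$.

Since $T$ is injective, $t'$ is orthogonal to $\ker A$. Also $v_n$ decreases and $nv_n$ increases. Therefore
$$nv_n\le2^{j_0}\|t'\|^2+\sum_{j\ge j_0}\pi_j\,v_{2^j}\min\{2^{j+1},n\}\le2^{j_0}\|t'\|^2+\tfrac12nv_n,$$
so $nv_n$ is bounded.

Finally, $h=(I+nT)^{-1}t/r(n)$ satisfies $\|h\|^2+n\|h\|_2^2=1$ and $\gamma(h)=r(n)$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P_0,\mathbb P_h)\le1/2$. The events in (10) for $0$ and $h$ must then intersect, so $r(n)\le2C\sqrt{v_n}$. Thus $U$ is bounded.

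**Sufficiency.** Take $x_m=m$, so that $\sum_m\tau_m^2=U(\infty)<\infty$. Choose a summable sequence $\omega_m'\ge(m+2)^{-2}$ with $\tau_m^2/\omega_m'\to0$. Let $\omega_m$ be proportional to $\sum_{j\ge0}2^{-j}\omega_{m+j}'$, scaled so that $\omega_m\le1$. It is summable, and $\omega_{m+1}\le2\omega_m$.

Use the Gaussian block prior with $p_m=0$ and $c_m^0=c_m^1=c_m:=\omega_me^{-m}$. By (5) and Cauchy–Schwarz,
$$\Big(\sum_m\tau_m(1-D_m)\sqrt n\,\theta_m^0\Big)^2\le R^2\sum_m\frac{\tau_m^2}{\omega_m}\cdot\frac{nc_m}{(1+nc_m)^2}.$$
The last factors have a bounded sum, because $c_{m+1}\le(2/e)c_m$, and each tends to zero as $n\to\infty$. Since $\tau_m^2/\omega_m\to0$, the right side tends to zero.

Each $D_m$ tends to one. By (6) and (7), the law of $\sqrt n(\gamma(f)-\gamma(f^0))$ under $\Pi^*$ is Gaussian, with variance tending to $U(\infty)$ and mean converging in law to $\mathcal N(0,U(\infty))$. This holds uniformly on $B_R$. Lemma A.4 gives calibration and the stated length. ∎

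#### A.2.2 Proof of Proposition 2.3

The formulas above, including (9), need only that $\Sigma$ is bounded. Take $\Sigma=I$ and prior mean zero. Then $\hat v_n/r(n)^2\to1$ in probability.

Given the design, $\gamma(f)-\hat\gamma$ is Gaussian with variance at most $\hat v_n$. Its mean is $\langle t,\hat Qf\rangle$, whose square is at most $\hat v_n\langle f,\hat Qf\rangle\le\hat v_n\|f\|^2$. This proves the uniform claims.

For fixed $f$ and $s\le n$, we have $\langle f,\hat Qf\rangle\le\langle f,(I+s\hat T)^{-1}f\rangle$. Letting $n\to\infty$ and then $s\to\infty$ shows that $\langle f,\hat Qf\rangle\to0$ in probability. This proves the last claim. ∎

#### A.2.3 Proof of Theorem 4.1 and Necessity in Theorem 3.2(c)

When $\Lambda=\infty$, Lemma A.2 gives ladders with $\ell\to\infty$ and $G\to\infty$. Apply Proposition A.3 with $K=\ell^2$, so that $\|h_J\|\to0$. If $f^+$ is drawn from $\Pi(\cdot\mid\mathcal D^+)$, its three parts give
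$$\gamma(f^+)-\gamma(f)=O_P(\sigma_J)=o_P(\gamma(h_J)).\tag{11}$$
Both endpoints of $c\,\mathrm{CI}_\alpha$ are therefore $\gamma(f)+o_P(\gamma(h_J))$. The interval misses the true value $\gamma(f+h_J)$ with probability tending to one.

For $i\ge2$, define
$$O_i=\big\{f\in\mathcal H:\ \mathbb P_f(\gamma(f)\in i\,\mathrm{CI}_{1-1/i})<1/i\ \text{ at some sample size }n\ge i\big\}.$$
By averaging over $f$ and $J$, the set $O_i$ has points arbitrarily close to any ball of positive prior mass. For fixed $c$ and $\alpha$, we have $c\,\mathrm{CI}_\alpha\subset i\,\mathrm{CI}_{1-1/i}$ once $i$ is large. This proves the first claim, and necessity in Theorem 3.2(c).

If $\Pi$ has full support, each $O_i$ is dense. For fixed $n$, the map $f\mapsto\mathbb P_f$ is continuous in total variation and the intervals are closed. Coverage is therefore upper semicontinuous in $f$, so $O_i$ is open. The second claim holds on $\bigcap_iO_i$. ∎

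#### A.2.4 Proof of Necessity in Theorem 3.2(b)

Let $\Lambda>0$. Apply Proposition A.3 with $K=\ell^2$ and a fixed gain $G>0$ from Lemma A.2. The shift $\gamma(h_J)$ may now be small relative to $\sigma_J$, so we examine the posterior tail.

Fix a large integer $N$. For $i\le N$, let $u_i=100^{-i}$, and let $q_i$ be the $(1-u_i)$-quantile of $\gamma$ under $\Pi_B(\cdot\mid\mathcal D)$. Let $\mathcal E$ be the event that the distance in Proposition A.3(ii) is below $u_N$ and that
$$\Pi_B\big(|\gamma-\tilde\gamma|>\rho\sigma_J\mid\mathcal D\big)<u_N .$$
Take $\rho=C\sqrt N$, with $C$ independent of $N$. By part (iii) and Markov's inequality, $\mathbb P(\mathcal E)\ge3/4$ for large $\ell$.

On $\mathcal E$, all the $q_i$ lie within $\rho\sigma_J$ of $\tilde\gamma$. So at most $2\rho/\sqrt G$ of the gaps $q_{i+1}-q_i$ are as large as $\gamma(h_J)$. Choose $N$ so that $2\rho/\sqrt G\le(N-1)/2$. Then for some $i<N$, which we may take fixed along a subsequence, the event
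$$\mathcal E'=\mathcal E\cap\{q_{i+1}-q_i<\gamma(h_J)\}$$
has probability at least $3/8$. It is determined by $(\mathcal D,J)$.

Let $\alpha=1-4u_{i+1}$. On $\mathcal E'$, the posterior given $\mathcal D^+$ has mass less than $2u_{i+1}$ above $q_{i+1}$. So the upper endpoint of its $\mathrm{CI}_\alpha$ is at most $q_{i+1}$, and the interval misses $\gamma(f+h_J)$ whenever $\gamma(f)\ge q_i$.

Given $(\mathcal D,J)$, the law of $f$ is $\Pi_B(\cdot\mid\mathcal D)$. The last event therefore has conditional probability at least $u_i$. The non-coverage probability is at least $3u_i/8>9(1-\alpha)$. All the truths $f+h_J$ lie in one ball, so $\Pi$ is not honest. ∎

#### A.2.5 Proof of Sufficiency in Theorem 3.2(b,c)

Let $\Lambda<\infty$. Choose a continuous non-increasing function $\varepsilon$ on $[1,\infty)$ with $\ell\Delta(\ell)\le\varepsilon(\ell)$ and $\varepsilon(\ell)\to\Lambda$.

**Choosing the blocks.** For $x\ge0$, call $\ell\ge1$ *admissible* at $x$ if
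$$x-24\ell\ge e^\ell\quad\text{and}\quad L(x+24\ell)-L(x-24\ell)\le48\,\varepsilon(\ell)/\ell .\tag{12}$$
Let $\ell(x)$ be the largest admissible value, or $1$ if there is none.

If $\ell$ is admissible at $x$, then $\ell-|x-x'|/24$ is admissible at $x'$ whenever it is at least $1$. So $\ell(\cdot)$ is $1/24$-Lipschitz. Splitting $[x-24\ell,x+24\ell]$ into 48 intervals and using Definition 3.1 gives
$$\mathrm{Leb}\{x\ge0:\ell(x)<\ell\}\le e^\ell+24\ell+48e^\ell\le73e^\ell .$$
These two facts imply $\ell(x)\to\infty$. By (12), it follows that $L(x+1)-L(x)\to0$.

Define recursively
$$\ell_m=\ell(x_m),\quad x_{m+1}=x_m+\ell_m,\quad p_m=e^{-2\ell_m},\quad c_m^1=e^{-x_m},\quad c_m^0=p_me^{-x_{m+1}}.$$
If $\ell_m\le\ell$, then $\ell(\cdot)<\ell+1$ on $[x_m,x_m+1)$. So at most $73e^{\ell+1}$ indices have $\ell_m\le\ell$, and $\sum_mp_m<\infty$. Also $\ell_m\le C\log(x_m+2)$. This defines a block prior, and by Lemma A.4 we may work under $\Pi^*$.

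**Splitting the error.** Put $x=\log n$, $\ell=\ell(x)$ and $y_m=|x_m-x|$. We have
$$\frac{\gamma(f)-\gamma(f^0)}{r(n)}=\sum_m\frac{\tau_m}{\sqrt{U(n)}}\,\sqrt n\,d_m .\tag{13}$$
Call block $m$ *low* if $x_m<x-12\ell$, *critical* if $y_m\le12\ell$, and *high* otherwise. The Lipschitz bound gives $\ell_m\le y_m/8$ for low and high blocks. For critical blocks it gives $\ell/2\le\ell_m\le3\ell/2$, so there are at most 49 of them. They all lie in $[x-24\ell,x+24\ell]$, as does the right endpoint $x_*$ of the last low block.

Let $(\lambda_i,\phi_i)$ be the eigenpairs of $T$ in $\mathcal H$. Let the measure $\nu$ place mass $\langle t,\phi_i\rangle^2/\lambda_i$ at $-\log\lambda_i$. Then
$$\tau_m^2=\nu[x_m,x_{m+1})\le2U(e^{x_{m+1}}),\qquad U(e^x)=\int\frac{\nu(dy)}{1+e^{y-x}}.\tag{14}$$
The integrands for $U(e^{x+24\ell})$ and $U(e^{x-24\ell})$ differ by at least $c\min\{1,e^{24\ell-|y-x|}\}$. By (12), for large $n$,
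$$\int\min\{1,e^{24\ell-|y-x|}\}\,\nu(dy)\le C\,U(n)\,\varepsilon(\ell)/\ell .$$
This integrand equals one on the critical blocks. It also dominates $|\mathbf 1\{y<x_*\}-(1+e^{y-x})^{-1}|$. Therefore
$$\sum_{\rm critical}\tau_m^2\le C\,U(n)\frac{\varepsilon(\ell)}\ell,\qquad\sum_{\rm low}\tau_m^2=(1+o(1))\,U(n).\tag{15}$$

We now bound the three parts of (13) in $L^2(\Pi^*)$.

*Low blocks.* Here $nc_m^0=e^{y_m-3\ell_m}\ge e^{5y_m/8}$ and $\sqrt n\,|\theta_m^0|\le Re^{y_m/2}$. By (7),
$$|\sqrt n\,d_m-\eta_m-N_m|\le e^{-y_m/8}\big(R+|\eta_m|+|N_m|\big).$$
The $y_m$ exceed $12\ell$ and are at least one apart, so these errors sum to $o_P(1)$. By (6) and (15), the low part equals $S_n+N+o_P(1)$. Here $S_n$ is a function of the design and noise with $S_n\Rightarrow\mathcal N(0,1)$, and $N$ is standard normal under $\Pi^*$.

*Critical blocks.* Here $\log\rho_m=7\ell_m/2\le6\ell$. By Lemma A.5 and (15), this part has norm at most $C\sqrt{\varepsilon(\ell)}+o_P(1)$.

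*High blocks.* Since $L(y+1)-L(y)\to0$, (14) gives $\tau_m^2\le CU(n)e^{y_m/2}$ for large $n$. By Lemma A.5, this part has norm at most
$$C\sum_{\rm high}(1+|\eta_m|)e^{-y_m/4}=o_P(1).$$

**Coverage.** Uniformly over $B_R$, (13) equals $S_n+N$ plus a term of $L^2(\Pi^*)$ norm at most $C\sqrt\Lambda+o_P(1)$. If $\Lambda=0$, the endpoints of $\mathrm{CI}_\alpha$ are
$$\gamma(f^0)+r(n)\big(S_n\pm\Phi^{-1}(\tfrac{1+\alpha}2)+o_P(1)\big),$$
where $\Phi$ is the standard normal distribution function. So the prior is calibrated.

If $\Lambda<\infty$, both endpoints are within $O_P(r(n))$ of $\gamma(f^0)$. Under $\Pi^*$, the low part is independent of the rest and is asymptotically $\mathcal N(S_n,1)$. Adding an independent variable cannot increase the largest mass of an interval of given length. Hence $\mathrm{CI}_\alpha$ has length at least $c_\alpha r(n)$ with probability tending to one. A constant dilation therefore attains coverage $\alpha$ uniformly on $B_R$. ∎

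#### A.2.6 Proof of Theorem 4.2

(a) For large $\ell$, the points $s_j=\exp(e^\ell+j\ell)$ form a ladder with gain $\ell/2$, because $r(s)\asymp s^{-\beta}$ and $U(s)\asymp s^{1-2\beta}$. Apply Proposition A.3 with $K=\ell$. Then $\|h_j\|\le1$ and $\log\log n_j\le8\ell$, so
$$\gamma(h_j)\ge\tfrac12r(s_j)\ge c(\ell/n_j)^\beta\ge c'\epsilon_{n_j}.$$
Since $G\to\infty$, (11) holds. The expected posterior mass within $\gamma(h_J)/2$ of $\gamma(f+h_J)$ therefore tends to zero. For each $\ell$, choose values of $f$ and $J$ at which the conditional expectation of this mass is at most its average.

(b) Use the block prior with
$$x_m=m,\qquad p_m=(m+2)^{-2},\qquad c_m^1=e^{-m},\qquad c_m^0=p_me^{-m-1}.$$
Then $\log\rho_m\le C\log(m+2)$, and (14) gives $\tau_m\le Ce^{(1/2-\beta)m}$. Put $m_*=\log(n/\log\log n)$. Apply the first bound of Lemma A.5 for $m\le m_*$ and the second for $m>m_*$. This gives
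$$\mathbb E_{f^0}\mathbb E_{\Pi^*}|\gamma(f)-\gamma(f^0)|\le C\sqrt{\frac{\log\log n}n}\sum_{m\le m_*}e^{(1/2-\beta)m}+C\sum_{m>m_*}e^{-\beta m}\le C\epsilon_n .$$
Markov's inequality and Lemma A.4 finish the proof. ∎

#### A.2.7 Proofs of Remarks 4.3 and 4.4

In Remark 4.3, $\gamma$ extends to continuous functions through its integral formula. If $\Pi(\mathcal H)>0$, some ball $B\subset\mathcal H$ has positive mass. Proposition A.3 uses the prior outside $B$ only in Step 2, which requires that the infinite sample determine $f$. This holds for continuous functions when $P$ has full support.

In Remark 4.4, the draw $f^+$ in (11) lies in $B$ with probability tending to one. Hence $\langle f^+,t'-t\rangle=O_P(n_J^{-1/2})=O_P(\sigma_J)$. So (11) holds with $\langle f^+,t'\rangle$ in place of $\gamma(f^+)$, and both proofs go through unchanged. ∎

### A.3 Computing the Growth Index

**Proof of (2).** The upper bound follows from $\Delta(\ell)\le\ell\sup_{y\ge e^\ell}L'(y)$. For the lower bound, fix $\theta\in(0,1)$ and let $\ell=\theta\log x$. Since $0<L'\le1$,
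$$\ell\big(L(x)-L(\ell)\big)\le\int_0^x\big(L(y+\ell)-L(y)\big)\,dy\le x\Delta(\ell)+\ell e^\ell .$$
Thus $L(x)\log^2x/x\le\theta^{-2}\ell\Delta(\ell)+o(1)$. Let $x\to\infty$ and then $\theta\to1$. ∎

In the examples, $t=\psi_W(w)\otimes\mu$ with $\mu=\mathbb E\psi_V(V)\ne0$. The inequality in Assumption 2.1 holds by the criterion stated after it. Injectivity follows from continuity and, in the last example, analyticity in the treatment.

**Binary treatment.** The bounded function $\mathbf 1\{W=w\}/\mathbb P(W=w\mid V)$ represents $\gamma$ in $L^2(P)$.

**Periodic Gaussian kernel.** The eigenvalues of $k_W$ are proportional to $e^{-bj^2}$, $j\in\mathbb Z$, and $W$ is uniform and independent of $V$. The measure $\nu$ in (14) is then a convolution. One factor has a unit mass at $bj^2+\text{const}$ for each $j$. The other is nonzero and has total mass at most one.

Hence $\nu$ gives bounded mass to unit intervals, and $\nu[0,x]\asymp\sqrt x$. By (14), $U(e^x)\asymp\sqrt x$ and $L'(x)=O(x^{-1/2})$. There is no Riesz representer, and $\Lambda=0$ by (2).

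**Matérn kernel.** Let $\phi$ be a smooth bump function. In (1), take $h(w',v)=\phi((w'-w)/b)\,\mu(v)$ with $b=n^{-1/(2q)}$. Then $\gamma(h)\asymp1$, $\|h\|_2^2\le Cb$ and $\|h\|^2\le Cb^{1-2q}$. So $U(n)\ge cn^{1/(2q)}$.

Conversely, for any $h\in\mathcal H$, the function $\int h(\cdot,v)\,\mathbb P_V(dv)$ has Sobolev norm at most $C\|h\|$ and $L^2$ norm at most $C\|h\|_2$. Sobolev interpolation gives
$$|\gamma(h)|\le C\|h\|^{1/(2q)}\|h\|_2^{1-1/(2q)},$$
so $U(n)\le Cn^{1/(2q)}$. Thus $\Lambda=\infty$, and Theorem 4.2 applies with $\beta=1/2-1/(4q)$.

**Gaussian kernel outside the support.** Let $k_W(w,w')=e^{-(w-w')^2/2}$. The function $e^{-w'^2/2}\sum_ic_iw'^i$ has squared RKHS norm $\sum_ii!\,c_i^2$.

Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. It is bounded by one on $[-1,1]$, and the absolute values of its coefficients sum to at most $3^j$. So $h(w',v)=e^{-w'^2/2}\mathsf T_j(w')\mu(v)$ satisfies
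$$\|h\|_2\le1,\qquad\|h\|^2\le9^jj!,\qquad\gamma(h)\ge c\big(w+\sqrt{w^2-1}\big)^j .$$
Take the largest $j$ with $9^jj!\le n$, so that $j\sim\log n/\log\log n$. By (1), $L(x)\ge cx/\log x$ for large $x$. Hence $\Lambda=\infty$ by (2). ∎
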